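\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Binomial}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Optimal Scaling of Queue Size under Local Scheduling\\ when Jobs Need Several Ports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a switch with $r$ groups of $n$ ports, in which every job needs one port from each group at the same time. The case $r=2$ is the input-queued switch. Traffic is uniform and Poisson with load $1-\eps$, the number $r$ is fixed, and $n\to\infty$ before $\eps\to0$. Port capacities alone force an average queue size of order $n/\eps$, and we ask whether the matching constraint costs more. For a central scheduler with unlimited computation, we show that it costs only a constant factor, for every $r$. For local policies, in which the number of messages a port sends per slot does not grow with $n$, we show that the optimal queue size is
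\[
n\,\eps^{-\max\{1,\,r-3\}+o(1)} .
\]
Locality therefore leaves the exponent unchanged for jobs with up to four ports, and raises it by one for each further port. The optimal exponent is attained by a multi-level batching policy that prepares exchanges of jobs long before the slot in which they may be needed.
\end{abstract}

\section{Introduction}

Jobs in a switch wait for two reasons. A port serves only one job per slot, and a job needs all of its ports in the same slot. At load $\rho=1-\eps$, the first restriction alone produces a total queue of order $n/\eps$. For the $n\times n$ input-queued switch, it was conjectured in~\cite{STZ} that the second restriction does not change this order. This was proved in heavy traffic~\cite{SWZ,MS}, and batching policies have approached it for large switches~\cite{NMC,XZ}.

Ameen and Wang~\cite{AW} recently obtained the bound $O(n\log(n/\eps)/\eps^{1+\delta})$ under uniform traffic, for every $\delta>0$. Their policy has several levels of batches. Most jobs leave quickly, while a few wait much longer and are used to form better matchings. They interpret the conjecture as saying that the matching constraint is free, and they suggest that recursive batching could help under other combinatorial constraints.

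We test this suggestion on the most direct extension of the model, in which a job needs $r$ ports instead of two. A schedule is then a matching in a hypergraph. Maximum flows and K\H{o}nig's theorem, on which the batching policies above rely, no longer apply. Two questions now separate. Is the matching constraint still free? If so, can the ports find the required schedules by exchanging a few messages, as they do in iterative switch schedulers?

Earlier lower bounds for restricted schedulers are of a different kind. Shah, Tse and Tsitsiklis~\cite{STT} rule out efficient low-delay scheduling on worst-case networks, under complexity assumptions. Delays that are superlinear in $1/\eps$ are known for random-access algorithms~\cite{BBL}, and limits on memory and messages are known to force positive delay in load balancing~\cite{GTZ}. Our network is fully symmetric, and we determine the best exponent over all local policies.

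\subsection{Our result}
For uniform Poisson traffic, with $n\to\infty$ before $\eps\to0$, the optimal long-run average queue size is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Ports per job & $r=2,3,4$ & $r\ge5$ & Reference\\
\midrule
Local policies & $n\eps^{-1+o(1)}$ & $n\eps^{-(r-3)+o(1)}$ & Theorem~\ref{thm:local}\\
All policies & $\Theta(n/\eps)$ & $\Theta(n/\eps)$ & Theorem~\ref{thm:central}\\
\bottomrule
\end{tabular}
\end{center}
Our policies know $\rho$, and the number of messages used by the local policy depends on $\eps$. The central policy is not claimed to be efficient. The lower bound restricts communication only, and makes no claim about polynomial-time central schedulers.

\subsection{Policy design}
Suppose that a slot may use the arrivals of the last $d$ slots. A random greedy matching leaves a fraction of about $d^{-1/(r-1)}$ of the ports idle~\cite{BB}, which suggests a delay of $\eps^{-(r-1)}$. For $r\ge3$, every local policy needs $d\ge\eps^{-(r-2)+o(1)}$ to bring the idle fraction down to $3\eps$ (Lemma~\ref{lem:slot}). This forces a fraction $\eps$ of the jobs to wait that long, and gives the lower bound $n\eps^{-(r-3)+o(1)}$. The main work is to show that hardly more jobs than this need to wait so long.

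\paragraph{Our policy.}
Each slot starts from a greedy matching of recent jobs. It also sets aside random sets of ports, called reservoirs, whose sizes halve down to order $\eps n$. Idle ports are absorbed into the first reservoir, what remains of that reservoir is absorbed into the second, and so on. At the end, essentially only the last reservoir is idle.

\paragraph{Technical challenge.}
Jobs that lie inside a small reservoir are too rare to wait for. Moreover, the policy must decide which old jobs to keep before it knows which ports will be idle. We grow each small reservoir in advance into a chain of larger sets, so that a port of a later set can be exchanged for ports of an earlier one. A set of density $f$ is extended by holding about $fn$ jobs for about $f^{-(r-2)}$ slots. Doing this for every slot costs about $nf^{-(r-3)}$ in queue size, and $f$ is at least of order $\eps$.

\paragraph{Borrowed ideas.}
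Batching on many time scales, with randomly assigned fresh jobs at each level and a last level for the remainder, comes from~\cite{AW}. Preparing exchanges in advance is the absorbing method~\cite{RRS}, and shrinking reservoirs come from iterative absorption (see~\cite{MD}). The way we hand out unexamined arrivals is close to the online sprinkling of Ferber and Vu~\cite{FV}. Lemma~\ref{lem:slot} is in essence a static statement about random hypergraphs. Its proof combines the interpolation idea of Gamarnik and Sudan~\cite{GS} with an edge--vertex entropy inequality (see~\cite{RV,CHV}). The central policy uses a second-moment calculation of the kind in~\cite{CFMR}.

\section{Problem setup}

Fix $r\ge2$. There are $r$ groups of $n$ ports. A \emph{type} is a set with one port from each group. In each slot $t=0,1,\dots$, every type receives an independent Poisson number of jobs with mean $\rho/n^{r-1}$, where $\rho=1-\eps$. Each job carries an independent uniform label. After the arrivals, the switch serves a \emph{matching}, that is, a set of jobs with disjoint ports. Let $Q(t)$ be the number of jobs present at the beginning of slot $t$, with $Q(0)=0$, and let
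\[
\overline Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E Q(t).
\]
The backlog at a port dominates a single-server queue with Poisson$(\rho)$ arrivals. Hence every policy satisfies
\begin{equation}\label{eq:capacity}
\overline Q\ge n\rho^2/(2\eps).
\end{equation}

\paragraph{Local policies.}
In an \emph{$R$-local} policy, each port is a processor with unlimited memory and computation. It knows $n$, $\rho$, its own identity and a shared random string, and it sees the types and labels of the jobs that need it. A slot has at most $R$ rounds of communication. In each round, each port sends messages of any length to at most $R$ ports of its choice. Each port then names at most one of its jobs, and a job is served if all its ports name it.

\paragraph{Scaling regime.}
Unless stated otherwise, $\eps$ is small and fixed, and $n$ is large in terms of $\eps$. An event holds \emph{with high probability} (whp) if its probability tends to one as $n\to\infty$. A quantity is \emph{negligible} if, for each fixed $a$, it is at most $\eps^a$ for all small $\eps$ and then all large $n$.

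\paragraph{General notation.}
We regard a set of jobs as a hypergraph on the ports. We write $\lambda=\log(1/\eps)$ and $\gamma=\max\{1,r-3\}$. We use the Chernoff bound in the following form. If $Y$ is Poisson with mean at most $\mu$, or is a sum of adapted $[0,1]$-valued variables whose conditional means add up to at most $\mu$, then
\begin{equation}\label{eq:chernoff}
\Pp(Y\ge a)\le(e\mu/a)^a\le2^{-a}\qquad\text{for }a\ge6\mu .
\end{equation}

\section{Main results and scheduling policy}

\begin{theorem}\label{thm:local}
Fix $r\ge2$ and $\delta>0$. The following hold for every sufficiently small $\eps$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is an $R=R(r,\delta,\eps)$ such that, for all large $n$, some $R$-local policy has $\overline Q\le n\eps^{-\gamma-\delta}$.
\item If $R=R(n)$ satisfies $R\log(2R)=o(\log n)$, then for all large $n$, every $R$-local policy has $\overline Q\ge n\eps^{-\gamma+\delta}$.
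\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:central}
Fix $r\ge2$. There is a constant $C_r$ such that, for all sufficiently small $\eps$ and all $n\ge\eps^{-4}$, some policy has $\overline Q\le C_rn/\eps$.
\end{theorem}

The condition on $R$ in part (ii) cannot be weakened to $R\log(2R)=O(\log n)$ when $r\ge5$. Indeed, if $R^{R-1}\ge rn$, then one port can collect the whole state and broadcast the schedule of Theorem~\ref{thm:central}.

We prove Theorem~\ref{thm:local}(i) in Sections~\ref{sec:upper} and~\ref{sec:support}, Theorem~\ref{thm:local}(ii) in Section~\ref{sec:lower}, and Theorem~\ref{thm:central} in Section~\ref{sec:central}.

\subsection{The local batching policy}\label{sec:policy}

\paragraph{Choice of parameters.}
Fix an integer $k\ge2$. Until the end of Section~\ref{sec:support}, implied constants depend only on $r$ and $k$. Set
\[
K=\eps^{-1/k},\quad S=\lceil K^{3r}\rceil,\quad H=K^2S\eps^{-\gamma},\quad D=\lceil K^2H\rceil,\quad b=r^{2k+1},\quad\alpha=\frac1{4rb}.
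\]
The reservoirs have nominal densities
\[
x_0=\frac{2r+6}{\alpha K},\qquad x_j=\frac{2^{-j}}K\quad(j\ge1).
\]
Let $J$ be the least index with $x_J\le\eps/4$. For $0\le j\le J$, let $m_j$ be the least $m\ge0$ with $K^mx_j\ge K^{-3}$, and put
\[
f_{j,i}=K^{\lceil i/2\rceil}x_j\qquad(0\le i\le2m_j).
\]
Then $J=O(\lambda)$, $m_0=0$ and $m_j\le k$. If $m_j\ge1$, then $f_{j,i}\le K^{-2}$ for all $i$. A small constant $\beta\in(0,1]$ is chosen in the proof of Lemma~\ref{lem:exchange}.

\paragraph{Frames and the last level.}
Every $\lceil4/\eps\rceil$-th slot is \emph{reserved}. Time is divided into equal \emph{frames}, each with $S_*=\lceil KD\rceil$ reserved slots. At the end of a frame, its unserved jobs move to the \emph{last level}, which is served in the reserved slots by the rule of Lemma~\ref{lem:last}. The remaining slots are \emph{ordinary}. They serve only jobs of the current frame, and each frame uses fresh randomness. We describe a frame that starts at time $0$.

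\paragraph{Lists and the pool.}
An arriving job picks one of its ports uniformly as its \emph{head}, and the other $r-1$ ports form its \emph{tail}. A \emph{route} is a type with a choice of head. An ordinary slot orders several \emph{lists} of jobs in advance. An order specifies a set of routes and a \emph{depth} $d$. For each of these routes, the slot receives an independent Poisson number of jobs with mean $d\rho/(rn^{r-1})$. These jobs are \emph{held} until that slot. Arrivals that are not held enter the \emph{pool}, which starts empty. We explain how orders are filled after describing the three steps taken for each ordinary slot.

\paragraph{Step 1: planning.}
Independently of everything else, each port joins at most one of the reservoirs $V_1,\dots,V_J$, choosing $V_j$ with probability $x_j$. These ports are \emph{planned}. Put $Z_{j,0}=V_j$. For $i=1,\dots,2m_j$, the slot orders all routes with tail in $Z_{j,i-1}$, at depth $f_{j,i}/f_{j,i-1}^{\,r-1}$.
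\begin{itemize}[leftmargin=2em]
\item If $i$ is odd, a job of this list is a \emph{spoke} if its head is not yet planned and is the head of no other job of the list.
\item If $i$ is even, a job of this list is a \emph{hub} if its head is not yet planned and the job meets no other job of the list.
\end{itemize}
The heads of these spokes or hubs form $Z_{j,i}$ and become planned. Thus the sets $Z_{j,i}$ are disjoint, the hubs are disjoint, and each port of $Z_{j,i}$ with $i\ge1$ is the head of exactly one spoke or hub.

\paragraph{Step 2: matching the pool.}
This step is performed at time $aS$ for all ordinary slots in $[(a+1)S,(a+2)S)$. First, every port with more than $D$ pooled jobs \emph{discards} them, which means that they leave the pool and wait for the end of the frame. A port that then has at least $(1-1/K)D$ pooled jobs is \emph{heavy} for these slots.

The slots are now treated in turn. For each, sample a fresh set $V_0^+$ that contains each port with probability $x_0$. Complete the pool to a $D$-regular hypergraph by attaching imaginary infinite trees to the ports. Delete $V_0^+$, and delete each imaginary vertex with probability $x_0$. Give the surviving edges independent uniform priorities in $[0,1]$ and match greedily in that order. An edge is \emph{selected} if it is in the greedy matching and this is determined by the ball of radius $R_0$ around it. The constant $R_0$ does not depend on $n$ and is chosen in the proof of Lemma~\ref{lem:pool}.

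Selected pooled jobs with no planned port leave the pool and are held for the slot. Together with the hubs, they form the slot's initial matching. Let $V_0=Z_{0,0}$ be the set of unplanned ports of $V_0^+$. Let $V_{-1}$ be the set of heavy ports that are uncovered and lie outside $V_0\cup\dots\cup V_J$.

\paragraph{Step 3: exchanges.}
Let $g$ be a job with tail in $Z_{j,2m_j}$. Its \emph{tree} consists of $g$, the hubs headed by its tail ports, the spokes headed by the tail ports of those hubs, and so on. It ends at \emph{leaves} in $V_j$ and has at most $b$ ports. The tree is \emph{proper} if the head of $g$ and all tail ports in the tree are distinct, the head of $g$ and the leaves are uncovered, and all its hubs are in the current matching. To \emph{exchange} a proper tree is to replace its hubs by its spokes and $g$. The result is a matching that covers the head of $g$, the leaves, and every port covered before.

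For $j=0,\dots,J$ in turn, stage $j$ runs two phases of $\lceil\lambda^2\rceil$ rounds. Each round has its own list, of depth $\beta/f_{j,2m_j}^{\,r-1}$. Its routes have tail in $Z_{j,2m_j}$, and have head in $V_{j-1}$ in the first phase and in $V_j$ in the second. A round forms the trees of those jobs in its list whose heads are uncovered. It exchanges every proper tree that shares no port with another of these trees.

Step 3 takes place in the slot itself. The final matching is served, and the other jobs held for the slot enter the pool.

\paragraph{Levels of blocks.}
Each slot orders $I=O(\lambda^3)$ lists, which we call its \emph{levels}. Number the planning lists by increasing $f=f_{j,i-1}$, breaking ties by $i$ and then by $j$. They are processed in this order. Planning level $\ell$ has block length and lead time
\[
T_\ell=\lceil Sf^{-(r-2)}\rceil,\qquad\Lambda_\ell=S+2\sum_{\text{planning }\ell'\ge\ell}T_{\ell'}.
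\]
For the lists of Step 3, put $T_\ell=\Lambda_\ell=S$. The planning block lengths are nonincreasing, so $\Lambda_\ell\le3IT_\ell$. The depth $d_\ell$ of every level satisfies $Kd_\ell\le T_\ell$.

The level-$\ell$ orders of the slots in a block $[aT_\ell,(a+1)T_\ell)$ are filled from the arrivals in its \emph{window}, which is the same interval shifted back by $\Lambda_\ell$. The lead times ensure that these orders are all known when the window opens.

An arriving job picks a uniform level $\ell$ and a uniform \emph{mark} in $[0,T_\ell/I]$. For a given level, window and route, the marks form a Poisson process of rate $\rho/(rn^{r-1})$. We extend it, up to mark $T_\ell d_\ell$, with virtual \emph{spare} jobs. The $s$-th slot of the block that orders the route receives the jobs with marks in $[(s-1)d_\ell,sd_\ell)$. Disjoint intervals are independent. Hence every list has the promised law, independently of the other lists and of the arrivals that enter the pool. In particular, the outcomes of Step 1 are independent and identically distributed across slots.

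Parts of windows before time $0$ are filled with virtual \emph{start-up} jobs, which have the law of real arrivals. Virtual jobs are drawn from the shared random string. They are held and served like real jobs, but vanish instead of entering the pool.

\section{Proof of Theorem~\ref{thm:local}(i)}\label{sec:upper}

The real and virtual jobs of a frame form a Poisson hypergraph whose mean degree does not depend on $n$. Every decision in Steps 1--3 is a function of a ball of bounded radius in this hypergraph, with independent labels, and the rules treat all ports and all groups alike. For a set of ports defined by the policy, we may therefore define its \emph{density} as the probability that it contains a given port. Balls have bounded second moments, so by the Efron--Stein inequality the fraction of each group that lies in the set is whp within $o(1)$ of its density. Also, whp a ball of bounded radius around a given port is a tree and avoids any other given port.

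The following lemmas are proved in Section~\ref{sec:support}.

\subsection{Analysis of one slot}

\begin{lemma}[Planning]\label{lem:plan}
Each $Z_{j,i}$ has density $\Theta(f_{j,i})$, and the planned ports have density at most $2/K$.
\end{lemma}

\begin{lemma}[Pool matching]\label{lem:pool}
\textup{(i)} The set $V_{-1}$ has density at most $\alpha x_0$.

\textup{(ii)} Fix a route and a block of $S$ slots. Except with negligible probability, at most $Sx_0^{r-1}/I$ of these slots have the head of the route in $V_{-1}$ and its tail in $V_0$.
\end{lemma}

\begin{lemma}[Exchanges]\label{lem:exchange}
After Step 3, the uncovered ports of $V_{-1}\cup\dots\cup V_{J-1}$ have negligible density.
\end{lemma}

\subsection{Analysis of held jobs and the last level}

\begin{lemma}[Held jobs]\label{lem:held}
Fix a port $v$. Except with negligible probability, no list in the frame contains a spare job at $v$, and at no time are more than $H$ jobs held at $v$.
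\end{lemma}

\begin{lemma}[Last level]\label{lem:last}
Suppose that each frame has $S_*$ reserved slots. At the end of each frame a set of jobs joins the last level, independently of the history of that level. Suppose that the number $A_v$ of these jobs at each port satisfies $\E A_v\le S_*/(16r^3)$ and $\E A_v^2\le a$. Then an $r$-local rule keeps the long-run average size of the last level at most $n(8r^3a/S_*+\sqrt a)$.
\end{lemma}

\subsection{Completing the proof}

Call a port $v$ \emph{good} in a frame if it satisfies the conclusions of Lemma~\ref{lem:held} and the following two conditions.
\begin{enumerate}[label=(\alph*)]
\item It is covered in every ordinary slot for which it is heavy and not in $V_J$.
\item In every interval of $s$ slots, the arrivals at $v$, the reserved slots, and the slots with $v\in V_J$ number at most $s+H$ in total.
\end{enumerate}
The frame length is polynomial in $1/\eps$, so (a) fails with negligible probability by Lemma~\ref{lem:exchange}. The count in (b) has mean at most $(1-\eps/2)s+1$. By Bernstein's inequality it exceeds $s+H$ with probability $e^{-\Omega(\eps H)}$, and $\eps H\ge K$. Hence $v$ is good except with negligible probability.

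Let $v$ be good, and let $N_v(t)$ count its pooled and held jobs. This count increases only through real arrivals, and it drops whenever $v$ is covered in a slot. Given $t>0$, let $t_0<t$ be the last multiple of $S$ at which $v$ was not declared heavy. Such a time exists because the pool is empty at time $0$. After the discards at $t_0$, we have $N_v\le(1-1/K)D+H$. The port is heavy for all ordinary slots in $[t_0+2S,t)$, so (a) and (b) give
\[
N_v(t)\le(1-1/K)D+2H+2S\le D .
\]
In particular, a good port never discards. Every discarded job therefore has a port that is not good. By Cauchy--Schwarz and symmetry, the probability that a given port belongs to a discarded job is negligible.

We next bound the communication. Steps 1--3 can be run with a number of rounds per slot that does not depend on $n$, if in every round each port writes to all its neighbors in the hypergraph of the frame so far. Let a port with more than $R$ neighbors fall silent for the remaining ordinary slots of the frame. Let any port that misses a message do the same. Ports that are not silent act exactly as above. Silence travels a distance that is bounded independently of $n$ and $R$. We can therefore choose $R$, independently of $n$, so that a given port has a silent port within distance one with probability at most $e^{-1/\eps}$.

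For this $R$-local policy, let $A_v(t)$ count the unserved real jobs of the current frame at $v$. It is at most $D$ except with negligible probability. It never exceeds the number of arrivals at $v$ in the frame, which is Poisson with mean polynomial in $1/\eps$. Thus $\E A_v(t)^2\le2D^2$ at all times. Lemma~\ref{lem:last} applies with $a=2D^2$ and $S_*=\lceil KD\rceil$, and gives
\[
\overline Q=O(nD)=O\big(n\eps^{-\gamma-(3r+4)/k}\big).
\]
Taking $k>(3r+4)/\delta$ proves Theorem~\ref{thm:local}(i).\qed

\section{Proofs of supporting lemmas for Section~\ref{sec:upper}}\label{sec:support}

\subsection{Proofs for one slot}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
We use induction along the planning lists. Suppose that the sets built so far have the stated densities. The ports planned so far then have density at most $\sum_{j\ge1}x_j+O(JK^{-2})\le2/K$.

In list $(j,i)$, the number of jobs with a given head is Poisson, whp with mean $\Theta(f_{j,i})$. This mean is small, so the unplanned ports that head exactly one job have density $\Theta(f_{j,i})$. This settles odd $i$. For even $i$ we have $f_{j,i}=f_{j,i-1}$. The number of other jobs of the list that meet a given one is then Poisson with mean $O(1)$, and it is zero with probability $\Omega(1)$. A chain has at most $2k$ steps, so the constants depend only on $r$ and $k$. Finally, $V_0$ has density between $(1-2/K)x_0$ and $x_0$.
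\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Consider the greedy rule on the $D$-regular hypertree. Take a surviving vertex together with just one of its edges and the branch behind that edge. Let $w(s)$ be the probability that this edge has not been matched by priority $s$. With $c=(1-x_0)^{r-1}$ and $m=(r-1)(D-1)$, independence of the branches gives
\[
w(s)=1-c\int_0^sw(u)^m\,du,\qquad\text{so}\qquad w(1)=\big(1+c(m-1)\big)^{-1/(m-1)}.
\]
A surviving vertex of the full tree is uncovered with probability $w(1)^D=O(D^{-1/(r-1)})\le1/(2K)$. Almost surely, the status of an edge is determined by a finite ball. Choose $R_0$ so that a vertex survives and has no selected edge with probability at most $1/K$. By symmetry, each edge is selected with probability at most $1/D$.

Now condition on the pool after the discards, on Step 1 for all slots of the block, and on Step 2 for the earlier slots of the block. Suppose that the ball of radius $R_0+2$ around $v$ in the pool is a tree, which holds whp. If $v$ is heavy, it still has at least $(1-1/K)D-S\ge(1-2/K)D$ pooled jobs. An imaginary edge is therefore selected at $v$ with probability at most $2/K$. Hence the conditional probability that $v\in V_{-1}$ is at most
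\begin{equation}\label{eq:left}
\frac3K+\mathbf 1\{v\text{ is planned}\}+\frac1D\,\#\{\text{pooled jobs at $v$ with a planned port}\}.
\end{equation}

(i) The pool has maximum degree at most $D$. Summed over one group, the last term in~\eqref{eq:left} is thus at most the total number of planned ports. So $V_{-1}$ has density at most $(3+2+2r)/K+o(1)\le\alpha x_0$.

(ii) Call a port \emph{exceptional} if it is planned for more than $12S/K$ slots of the block. By~\eqref{eq:chernoff}, this has negligible probability. A port has at most $rD$ neighbors in the pool. By symmetry, the probability that the head $v$ is exceptional or has an exceptional neighbor is therefore negligible as well. Outside this event, the sum of~\eqref{eq:left} over the block is $O(S/K)$.

Whp the tail ports are at distance more than $R_0+2$ from $v$ in the pool. Their membership in $V_0^+$ is then conditionally independent of the event $v\in V_{-1}$. The conditional probabilities of the events being counted thus add up to $O(Sx_0^{r-1}/K)$. Apply~\eqref{eq:chernoff} with $a=Sx_0^{r-1}/I\ge K$.
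\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
We show by induction that the uncovered part of $V_{j-1}$ has density at most $\alpha x_j$ when stage $j$ begins, and negligible density after the first phase of that stage. Lemma~\ref{lem:pool}(i) starts the induction. When stage $j$ begins, $V_j$ is entirely uncovered and all hubs of chain $j$ are in the matching.

\emph{Deferred tails.} Whether a job is a spoke depends only on heads. Later orders depend on the spokes only through their heads, and held jobs do not affect the pool before their slot. So we may leave the tails of the spokes of chain $j$ unrevealed until a tree reaches them. The unrevealed tail ports of spokes with heads in $Z_{j,i}$ are independent, and each is uniform in the part of $Z_{j,i-1}$ that lies in its group.

\emph{One round.} Put $y=\alpha x_{j+1}/2$, so that $y=\Theta(x_j)$. Consider a round of stage $j$ that begins with the uncovered part of $V_j$ having density at least $2y$. Whp there are $O(x_jn)$ uncovered heads, and by Lemma~\ref{lem:plan} each has a Poisson number of jobs with mean $\Theta(\beta)$. Choose the constant $\beta$ so small that whp the trees of a round contain at most $yn$ ports in total. The trees of the whole stage then contain $O(\lambda^2x_jn)$ ports. For each even $i\ge2$, they meet only a fraction $O(\lambda^2/K)$ of the hubs with heads in any one group of $Z_{j,i}$.

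Fix an uncovered head $v$, and reveal the earlier rounds and the trees of all other heads in this round. With probability $\Omega(1)$, the port $v$ heads exactly one job of the list. The tail of this job is uniform in $Z_{j,2m_j}$. Explore its tree from the top. Whenever we draw a port of $Z_{j,i}$ with $i\ge2$ even, its hub meets nothing explored in this stage with probability $1-O(\lambda^2/K)$. In that case the hub is still in the matching, and the spokes below it have unrevealed tails. Whenever we draw a leaf, it is uncovered and distinct from all other ports of this round's trees with probability $\Omega(y/x_j)=\Omega(1)$. There are at most $b$ draws. Therefore, outside an event of probability $o(1)$, a head that lies in no other head's tree is covered with conditional probability at least a constant $c>0$.

\emph{First phase.} Each exchange covers a port of $V_{j-1}$, so this phase uses a part of $V_j$ of density at most $rb\alpha x_j=x_j/4$. The uncovered density of $V_j$ thus stays above $x_j/2\ge2y$. A head in $V_{j-1}$ never lies in another head's tree. It therefore remains uncovered throughout the phase with probability at most $(1-c)^{\lambda^2}+o(1)$, which is negligible.

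\emph{Second phase.} While the uncovered density of $V_j$ is at least $2y$, the uncovered heads that lie in no other head's tree have density at least $y-o(1)$. Each round then lowers the uncovered density by at least $cy-o(1)$. After $O(1)$ rounds it is below $2y=\alpha x_{j+1}$. This completes the induction.
\end{proof}

\subsection{Proofs for held jobs and the last level}

\begin{proof}[Proof of Lemma~\ref{lem:held}]
\emph{Spare jobs.} Fix a level $\ell$, a block and a route. A spare job on this route is handed out only if more than $T_\ell/(Id_\ell)$ slots of the block order it. We claim that this has negligible probability. For lists with heads in $V_{-1}$, the claim is Lemma~\ref{lem:pool}(ii).

For the other lists, enlarge $V_0$ to $V_0^+$. Different slots then order the route independently, with the same probability $\pi$. By Lemma~\ref{lem:plan}, $\pi=O(f_{j,i-1}^{\,r-1})$ for a planning list and $\pi=O(x_0f_{j,2m_j}^{\,r-1})$ for an exchange list. In both cases $\pi d_\ell=O(1/K)$. Since $T_\ell/(Id_\ell)\ge K/I$, the claim follows from~\eqref{eq:chernoff}.

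There are $rn^{r-1}$ routes through $v$. Given the orders, each has on average at most $T_\ell d_\ell/(rn^{r-1})$ spare jobs in the block. Summing over routes, levels and blocks, the expected number of spare jobs handed out at $v$ is negligible.

\emph{Held jobs.} Step 2 holds at most $2S$ jobs at $v$. In the absence of spare jobs, those held in exchange lists arrived during the last $2S$ slots. By~\eqref{eq:chernoff}, there are at most $12S$ of them except with negligible probability.

Consider a planning level $\ell$, with $f=f_{j,i-1}\ge\eps/8$. At any time, it holds jobs for at most $T_\ell+\Lambda_\ell\le4IT_\ell$ slots. The numbers of jobs at $v$ in the lists of these slots are independent. Each is conditionally Poisson, whp with mean $O(K)$ if $v\in Z_{j,i-1}$ and $O(Kf)$ otherwise. Each number therefore exceeds $K^2$ with negligible probability, and has mean $O(Kf)$ after truncation at $K^2$. The truncated numbers have total mean
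\[
O(IT_\ell Kf)=O\big(IKSf^{-(r-3)}\big)=O(IKS\eps^{-\gamma}).
\]
Divide them by $K^2$ and apply~\eqref{eq:chernoff}. Their sum is $O(IKS\eps^{-\gamma})$ except with negligible probability. Summing over the $I$ levels gives $O(I^2KS\eps^{-\gamma})\le H$ in total. A union bound over the times in the frame completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
Let $X_v$ count the last-level jobs at $v$. In a reserved slot, each port $v$ with $X_v>0$ proposes a uniformly chosen one of these jobs with probability $1/(2r^2)$. It sends the proposal and the value $X_v$ to all ports of that job, itself included. A port $u$ ignores proposals whose value is below $X_u$. If exactly one proposal remains, $u$ names that job.

The expected number of proposals that reach $u$ and are not ignored is at most $rX_u/(2r^2X_u)=1/(2r)$. Fix a job, and let $v$ be a port of it with the largest $X_v$. This port proposes the job with probability $1/(2r^2X_v)$. Independently, with probability at least $1/2$, no proposal by another port remains at any of the job's $r$ ports. So the job is served with probability at least $1/(4r^2X_v)$, and its service lowers $\Phi=\sum_uX_u^2$ by at least $X_v$. With $Y$ jobs present, a reserved slot thus lowers $\Phi$ by at least $Y/(4r^2)$ in expectation.

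Let $Y_m$ be the number of last-level jobs at the end of frame $m$, before the addition. The expected change of $\Phi$ over this frame and the addition is at most
\[
-\frac{S_*}{4r^2}\E Y_m+2r\,\E Y_m\cdot\frac{S_*}{16r^3}+rna=-\frac{S_*}{8r^2}\E Y_m+rna .
\]
Since $\Phi\ge0$, the long-run average of $\E Y_m$ is at most $8r^3na/S_*$. During frame $m+1$, the expected size is at most $\E Y_m+n\sqrt a$.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}(ii)}\label{sec:lower}

For $r\le4$ the bound follows from~\eqref{eq:capacity}. The argument below is valid for all $r\ge3$. Fix $\eta\in(0,1/2)$, and put
\[
x=\eps\lambda^2,\qquad d=\lfloor x^{-(r-2-\eta)}\rfloor .
\]
Implied constants in this section depend only on $r$ and $\eta$.

\begin{lemma}[Recent jobs do not fill a slot]\label{lem:slot}
Let $\eps$ be small, $R\log(2R)=o(\log n)$, and $n$ large. Under any $R$-local policy and for any $t\ge d$, the set $M$ of jobs that are served in slot $t$ and arrived in slots $t-d+1,\dots,t$ satisfies $\E|M|<(1-3\eps)n$.
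\end{lemma}

To deduce the theorem, suppose that $\overline Q<\infty$. Then $\E Q(T)$ is bounded along a sequence $T\to\infty$. The expected number of jobs served before time $T$ is $\rho nT-\E Q(T)$. By Lemma~\ref{lem:slot}, on average at least $2\eps nT-dn-\E Q(T)$ of them have waited $d$ slots or more. Hence
\[
\overline Q\ge2\eps dn\ge n\eps^{-(r-3)+2\eta},
\]
and it suffices to take $\eta\le\delta/2$.

\subsection{Analysis of one slot}

Generate the arrivals of the $d$ slots at twice their rate, and call the resulting hypergraph $G$. Then keep each job according to a fair coin. Whp the number $N$ of jobs of $G$ lies in $[dn,2dn]$.

A \emph{fractional matching} is a vector $p\ge0$, indexed by the jobs of $G$, with $z_v:=1-\sum_{g\ni v}p_g\ge0$ at every port. Let $\Ent_v(p)$ be the entropy of the distribution $(z_v,(p_g)_{g\ni v})$, and let $h$ be the binary entropy, both in natural units. Define
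\[
\mathcal B(p)=\sum_v\Ent_v(p)-(r-1)\sum_gh(p_g),\qquad X(p)=\sum_g\min\{p_g,1-p_g\}.
\]
The first quantity is the Bethe entropy of $p$, and the second is its distance from an integer vector.

\begin{lemma}\label{lem:entropy}
Fix $\eps$, $\theta>0$ and a sequence $L=o(\sqrt n)$. Whp $G$ has the following property. Let a random matching of $G$ be a function of at most $N$ independent coins, such that flipping one coin changes at most $L$ jobs. Then its vector $p$ of marginals satisfies $\mathcal B(p)\ge-\theta n$.
\end{lemma}

\begin{lemma}\label{lem:gap}
There is a $c>0$ such that the following holds whp for all small $\eps$. Every fractional matching with $\sum_gp_g\ge(1-6\eps)n$ and $xn/2\le X(p)\le xn$ satisfies $\mathcal B(p)\le-cxn$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:slot}]
Flip one coin and compare the two runs of the policy. At first, $r$ ports are in different states. Each round multiplies their number by at most $1+2R$. So $M$ changes in at most $L=2r(1+2R)^{Rd}=n^{o(1)}$ jobs.

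Suppose that $\E|M|\ge(1-3\eps)n$. Reveal everything except the coins, and then reveal the coins one at a time. Let $p^{(i)}$ be the conditional marginals of $M$ after $i$ coins. Then $n-\sum_gp^{(i)}_g$ is a nonnegative martingale with mean at most $3\eps n$. With probability at least $1/2$, it never exceeds $6\eps n$. Fix such an outcome for which $G$ also satisfies Lemma~\ref{lem:gap}, and Lemma~\ref{lem:entropy} with $\theta=cx/2$.

A job can be served only if it is kept, so $p^{(0)}_g\le1/2$ and $X(p^{(0)})\ge(1-6\eps)n$. On the other hand, $X(p^{(N)})=0$, and each coin changes $X$ by at most $L$. Hence $xn/2\le X(p^{(i)})\le xn$ for some $i$. Lemma~\ref{lem:gap} gives $\mathcal B(p^{(i)})\le-cxn$. Lemma~\ref{lem:entropy}, applied to $M$ as a function of the remaining coins, gives $\mathcal B(p^{(i)})\ge-cxn/2$. This is a contradiction.
\end{proof}

\subsection{Supporting proofs}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
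Condition on $N\in[dn,2dn]$, so that $G$ is uniform among the $n^{rN}$ sequences of types. Fix an integer $m$. An $m$-tuple of matchings gives each job a \emph{pattern} in $\{0,1\}^m$. Let $\nu$ be the empirical law of the patterns, and let $\hat p$ be the average of the $m$ indicator vectors. Let $\mathcal N$ be the number of pattern sequences with empirical law $\nu$, so that $\log\mathcal N=N\Ent(\nu)-o(n)$.

We count the sequences $G$ that admit a tuple with a given $\nu$ and with $\sum_v\Ent_v(\hat p)\le s$. First choose the patterns of the jobs, in $\mathcal N$ ways. Then make the following choices in each group.
\begin{itemize}[leftmargin=2em]
\item Choose the degrees, in at most $2^{N+n}$ ways. This divides $N$ half-edges among the ports.
\item Choose the value of $\hat p$ on each half-edge, in at most $(m+1)^N$ ways.
\item At each port $v$, choose which half-edge, if any, each matching uses. The frequencies are prescribed, so there are at most $e^{m\Ent_v(\hat p)}$ ways.
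\item Choose a pattern-preserving bijection from half-edges to jobs, in at most $N!/\mathcal N$ ways.
\end{itemize}
Since $N!\le(2dn)^N$, these sequences have total probability at most
\[
\big(2^{N+n}(m+1)^N(2d)^N\big)^r\,e^{ms}\,\mathcal N^{1-r}.
\]
There are polynomially many choices of $\nu$. So, for a constant $C$ depending only on $r$ and $d$, whp every $m$-tuple of matchings satisfies
\begin{equation}\label{eq:tuple}
m\sum_v\Ent_v(\hat p)\ge(r-1)N\Ent(\nu)-Cn\log(m+1).
\end{equation}

Apply~\eqref{eq:tuple} to $m$ independent copies of the random matching, and take expectations. Concavity gives $\E\Ent_v(\hat p)\le\Ent_v(p)$. By Efron--Stein, each coordinate of $\nu$ has variance at most $mN(L/N)^2=o(1)$, so $\E\Ent(\nu)=\Ent(\E\nu)-o(1)$. The law $\E\nu$ is the average over $g$ of the laws of $m$ independent Bernoulli$(p_g)$ variables. Concavity therefore gives $N\Ent(\E\nu)\ge m\sum_gh(p_g)$. Thus $\mathcal B(p)\ge-Cn\log(m+1)/m-o(n)$, and we take $m$ large.
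\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
In this proof, $o(\cdot)$ refers to $\eps\to0$. Put $\bar x=xe^{2\sqrt\lambda}=x^{1-o(1)}$. Whp $G$ has the following two properties.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item Every set $W$ of at most $\bar xn$ ports contains at most $|W|/(1+\eta/4)$ jobs.
\item Let $A_1,\dots,A_{r-1}$ lie in distinct groups, with $|A_i|\le a_in$ and $a_i\ge x$. Then $O(dn\prod_ia_i+\lambda n\max_ia_i)$ jobs meet all of these sets.
\end{enumerate}
For (G1), write $|W|=yn$ with $y\le\bar x$. Then $dy^{r-2}\le y^{\eta/2}$, so the number of jobs in $W$ is Poisson with mean at most $2dny^r\le2|W|y^{1+\eta/2}$. There are at most $(er/y)^{|W|}$ such sets. By~\eqref{eq:chernoff}, one of them fails with probability at most $(O(y^{\eta/8}))^{|W|}$. The sum over $|W|\ge1$ tends to zero as $n\to\infty$. For (G2), it suffices to consider powers of two $a_i\le1$. The count is Poisson with mean at most $2dn\prod_ia_i$, and there are $\exp(O(\lambda n\max_ia_i))$ choices of sets. So~\eqref{eq:chernoff} applies again.

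\emph{Hot and cold ports.} Call a job \emph{major} if $p_g>1/2$, and \emph{minor} otherwise. Put $u_v=1-p_g$ if $v$ lies in a major job $g$, and $u_v=1$ otherwise. Then
\[
u_v=z_v+\sum_{\text{minor }g\ni v}p_g,\qquad\sum_vu_v\le6r\eps n+rxn\le2rxn .
\]
Let $\Psi=\sum_vu_v\log(1/u_v)$, and let $U(\tau)$ be the sum of those $u_v$ that are below $e^{-\tau}$. Summing over the powers of two $\tau\in[\lambda^{1/4},\lambda^{1/2}]$ gives $\sum_\tau\tau U(\tau)\le2\Psi$. The number of terms tends to infinity, so we can fix one such $\tau$ with
\begin{equation}\label{eq:tau}
\tau U=o(\Psi),\qquad\text{where }U=U(\tau).
\end{equation}
Call $v$ \emph{cold} if $u_v<e^{-\tau}$, and \emph{hot} otherwise. There are at most $\bar xn$ hot ports. A job is \emph{inner} if all its ports are hot, and \emph{outer} otherwise. The ports of a major job are either all hot or all cold. Let $\Gamma$ be the sum of $h(p_g)$ over inner jobs, and let $\Psi_c$ be the part of $\Psi$ that comes from cold ports. The outer minor jobs have total weight at most $U$. It follows that
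\begin{equation}\label{eq:compare}
\Psi\le r\Gamma+\Psi_c,\qquad xn/2\le X(p)\le\Gamma+2U\le\Gamma+\Psi_c .
\end{equation}

\emph{Outer minor jobs.} Put $\tilde u_v=\max\{u_v,x\}$, $\Pi_g=\prod_{v\in g}\tilde u_v$ and $\sigma=(r-1-\eta)/r\ge1/2$. We claim that
\begin{equation}\label{eq:pi}
\sum_g\Pi_g^\sigma=O(\lambda^rxn).
\end{equation}
Classify a job by the group of a port with the smallest $\tilde u_v$, and by the dyadic ranges $[w_i,2w_i)$ of $\tilde u_v$ at its other $r-1$ ports. There are $O(\lambda^{r-1})$ classes. At most $3rxn/w$ ports have $\tilde u_v\ge w$. By (G2), a class therefore has
\[
O\Big(\frac{dnx^{r-1}}{\prod_iw_i}+\frac{\lambda xn}{\min_iw_i}\Big)
\]
jobs. Each of them satisfies $\Pi_g\ge x^r$, $\Pi_g=O((\prod_iw_i)^{r/(r-1)})$ and $\Pi_g=O(\min_iw_i^2)$. Hence $\Pi_g^\sigma$ is both $O(x^{-\eta}\prod_iw_i)$ and $O(\min_iw_i)$. Since $dx^{r-1-\eta}\le x$, the class contributes $O(\lambda xn)$. This proves~\eqref{eq:pi}.

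For every $\omega>0$ we have $h(p_g)\le p_g\log(e/p_g)\le p_g\log(1/\omega)+\omega$. Take $\omega=\Pi_g^\sigma/\lambda^{r+1}$, and recall that $\log(1/u_v)\le\tau$ at hot ports. By~\eqref{eq:tau} and~\eqref{eq:pi},
\begin{equation}\label{eq:outer}
\sum_{\text{outer minor }g}h(p_g)\le\sigma\Psi_c+\big(r\tau+(r+1)\log\lambda\big)U+O(xn/\lambda)=\sigma\Psi_c+o(\Psi+xn).
\end{equation}

\emph{Completing the bound.} The state of a port is described by one indicator for each of its jobs and one for being uncovered. Any one of these indicators is determined by the others. Subadditivity of entropy therefore gives
\[
\Ent_v(p)\le h(z_v)+\sum_{g\ni v}(1-a_{v,g})h(p_g)
\]
for all weights $a_{v,g}\ge0$ with $\sum_ga_{v,g}\le1$. Writing $a_g=\sum_{v\in g}a_{v,g}$, we obtain
\[
\mathcal B(p)\le\sum_vh(z_v)+\sum_g(1-a_g)h(p_g).
\]
The first sum is at most $rnh(6\eps)=o(xn)$. By (G1) and the fractional form of Hall's theorem, the hot ports can give weight $1+\eta/4$ to every inner job. Let each cold port give weight one to its major job. An outer major job then has $a_g=r$, and these jobs together contribute at most $-\frac{r-1}r\Psi_c$. With~\eqref{eq:outer}, this yields
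\[
\mathcal B(p)\le-\frac\eta4\,\Gamma-\frac\eta r\,\Psi_c+o(\Psi+xn).
\]
By~\eqref{eq:compare}, the right side is at most $-cxn$.
\end{proof}

\section{Proof of Theorem~\ref{thm:central}}\label{sec:central}

Implied constants in this section depend only on $r$. Give each port $d$ tokens, and order the $dn$ tokens of each group uniformly and independently. Let the $i$-th job consist of the $i$-th token of every group. We call this random $d$-regular hypergraph $\mathcal C_d$. Let $u_d$ be the expected number of jobs left over by the best choice of $d$ matchings in $\mathcal C_d$.

\begin{lemma}\label{lem:color}
There is an integer $d_0=d_0(r)$ such that $u_d\le d_0n+O(d^{3/2}\sqrt n\log(dn))$ for all $d$ and $n\ge2$.
\end{lemma}

\subsection{The policy and its analysis}

Put $S_*=16r^3(d_0+1)$, $T=\lceil2(S_*+1)/\eps\rceil$ and $B=T-S_*$. Use frames of $T$ slots, of which $S_*$ are reserved. Give each job a uniform arrival time within its slot, so that each type has a Poisson arrival process. Each type keeps a \emph{pointer} on the time axis. The jobs behind the pointer have been put into batches.

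At the end of a frame, give each port $B$ tokens and build a batch as follows. Suppose that port $v$ has $Y_v$ tokens left and each group has $N$. Advance the pointer of each type $e$ at speed $\prod_{v\in e}(nY_v/N)$ until some pointer meets a job. Add this job to the batch, and remove a uniformly chosen token from each of its ports. Stop when $N=n$. A pointer that reaches the present stays there, and reads an independent virtual Poisson process for the rest of this construction.

During the next frame, serve $B$ matchings that cover as much of the batch as possible, breaking ties uniformly. The rest of the batch then joins the last level.

\emph{Jobs in batches.} The speeds add up to $n^r$. Each step therefore lasts an independent exponential time of rate $\rho n$, and removes an independent uniform token from each group. So the batches are independent, and each is distributed as the first $(B-1)n$ jobs of $\mathcal C_B$. Since $B=O(1/\eps)=O(n^{1/4})$, Lemma~\ref{lem:color} gives $u_B\le(d_0+1)n$ for small $\eps$. By symmetry, the number $A_v$ of leftover jobs at a port satisfies $\E A_v\le d_0+1$, and $A_v\le B$. By Lemma~\ref{lem:last}, the last level has average size $O(nB)$. The batch in service has at most $nB$ jobs.

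\emph{Jobs not yet in a batch.} Fix a type. Let $\xi_i$ be the speed of its pointer in step $i$, when $N_i>n$ tokens remain per group. The $r$ factors $nY_v/N_i$ are independent martingales with mean one and variance at most $n/N_i$. Thus $\xi_i$ is a martingale with mean one and variance at most $2^rn/N_i$. At most $N_i$ steps remain at step $i$, so
\[
\Var\Big(\sum_i\xi_i\Big)\le2\sum_iN_i\Var(\xi_i)=O(Bn^2).
\]
The total distance $\ell$ read by the pointer in one construction therefore satisfies
\[
\E\ell=(B-1)/\rho\ge(1+\eps/2)T,\qquad\Var(\ell)=O(B).
\]
The lag $W$ of the pointer behind the present evolves from frame to frame as $W'=(W+T-\ell)^+$, with independent copies of $\ell$. Kingman's bound~\cite{Kin} gives
\[
\E W\le\frac{\Var(\ell)}{2(\E\ell-T)}=O(1/\eps).
\]
The arrivals ahead of the pointers have not been examined, so they are still Poisson. At any time their expected number is at most $\rho n(\E W+T)=O(n/\eps)$. Adding the contributions proves Theorem~\ref{thm:central}.\qed

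\subsection{Supporting proof}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Let $N=dn$, and let $Z$ count the perfect matchings of $\mathcal C_d$. Choosing one token at each port gives $\E Z=d^{rn}\binom Nn^{1-r}$. Let $\E'$ denote expectation under the law with density $Z/\E Z$. Under this law, the hypergraph is a planted perfect matching together with a copy of $\mathcal C_{d-1}$.

We first bound $\kappa=\E Z^2/(\E Z)^2=\E'Z/\E Z$. Put
\[
b_j=\Pp\big(\Bin(n,1/d)=j\big),\qquad c_j=\Pp\big(\Bin(N-n,1/d)=n-j\big).
\]
In one group, there are $d^nb_j$ ways to choose one token per port so that exactly $j$ of them are planted. Such choices in all $r$ groups form a perfect matching with probability $\big[\binom nj\binom{N-n}{n-j}\big]^{1-r}$. Moreover,
\[
\binom nj\binom{N-n}{n-j}\Big/\binom Nn=\frac{b_jc_j}{\Pp(\Bin(N,1/d)=n)}\ge b_jc_j .
\]
Hence $\kappa\le\sum_jb_jc_j^{1-r}$.

Write $a=j/n$, and let $\KL$ denote the binary relative entropy. The standard estimates for binomial probabilities, together with $\KL(s\|p)\le(s-p)^2/(p(1-p))$, give
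\[
b_j\le e^{-n\KL(a\|1/d)},\qquad c_j\ge\frac{e^{-4n(a-1/d)^2}}{N+1}.
\]
For $d\ge d_0(r)$ we have $\KL(a\|1/d)\ge4r(a-1/d)^2$. Indeed, the second derivative in $a$ is at least $8r$ when $a\le1/(8r)$, and otherwise $\KL(a\|1/d)\ge a\log d-\log2\ge4r$. Therefore $\kappa\le(N+1)^r$.

Now let $u$ be the number of jobs left over by the best $d$ matchings. Using the planted matching as one of them shows that $\E'u\le u_{d-1}$. Swapping two tokens changes $u$ by at most two. Exposing the $rN$ tokens one at a time, Azuma's inequality gives $\E e^{s(u_d-u)}\le e^{2rNs^2}$. By Jensen's inequality and Cauchy--Schwarz, for $s>0$,
\[
e^{s(u_d-u_{d-1})}\le\E'e^{s(u_d-u)}\le\sqrt\kappa\,e^{4rNs^2}.
\]
Taking $s=N^{-1/2}$ yields $u_d-u_{d-1}\le O(\sqrt N\log N)$ for $d>d_0$. Sum these inequalities, and use $u_d\le dn$ for $d\le d_0$.
\end{proof}

\end{document}
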